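# A Temperature Hierarchy for Parallel Tempering in Quadratic Optimization, and the Price of Asymmetric Migration

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel tempering runs Metropolis processes at several temperatures and moves states between them. Paixão, Pérez Heredia, Sudholt and Sutton recently gave a polynomial separation between one and two temperatures on a quadratic unconstrained binary optimization (QUBO) problem, using a variant that copies states instead of swapping them. We show that both the use of two temperatures and the use of copying can cost exponential time. For every constant $k\ge2$ we construct a QUBO with polynomially bounded integer coefficients that $k$ replicas optimize in $O(n\log n)$ iterations with high probability. With fewer than $k$ distinct temperatures, $2^{\Omega(n)}$ evaluations are needed, whatever the number of replicas and the migration probability. Both bounds hold for copying and for swapping. We also construct a non-quadratic function that two swapping replicas optimize in $O(n\log n)$ iterations, with any prescribed constant success probability below one. On this function, copying needs $2^{\Omega(n)}$ evaluations for every number of replicas, all temperatures, and every migration probability bounded away from one.

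## 1 Introduction

Parallel tempering [Swendsen and Wang, 1986; Geyer, 1991] maintains several replicas of a Metropolis process, each at its own temperature. Replicas at neighboring temperatures occasionally trade states. To use it as an optimizer, one has to decide how many temperatures to use and how states should travel between them.

Paixão *et al.* [2026] began the runtime analysis of this method. On their QUBO benchmark RUGGEDLANDSCAPE, they give an upper bound of $O(n^2\log n)$ for two replicas. For suitable barrier heights, they give a lower bound of $\Omega(n^{\delta_L+1})$ for the Metropolis algorithm at any temperature, where $\delta_L$ is a constant. Their algorithm replaces the classical symmetric exchange by an *asymmetric migration*, in which a state can overwrite its neighbor. They suggest that this change may benefit optimization, and they name the analysis of many parallel states as future work.

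We study how far these findings extend. We keep their model: uniform initial states, single-bit moves, fixed temperatures, and at most one interaction per iteration, between random neighboring replicas.

Our first result is a strict hierarchy (Corollary 1). For every constant $k\ge2$ there is a QUBO on which $k$ replicas with migration probability $1/n$ typically need $O(n\log n)$ evaluations. With only $k-1$ distinct temperatures, $2^{\Omega(n)}$ evaluations are needed, and additional replicas do not help. This holds for both variants. Up to the hidden constants, no larger gap is possible on a function with a unique optimum.

Our second result concerns the asymmetric rule itself (Theorems 6 and 7). We give a function, not a quadratic one, that classical two-state parallel tempering optimizes in $O(n\log n)$ iterations with any desired constant probability below one. Asymmetric migration needs exponential time on it with any number of replicas and any temperatures, provided the migration probability is bounded away from one. This includes the constant probabilities considered by Paixão *et al.*

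Both lower bounds come from one theorem about a landscape feature that we call a *lock*. A lock can only be passed with the help of a temperature from a certain window. The difficulty is to show that hotter and colder replicas cannot jointly imitate the missing temperature. With copying, a cold replica can store each lucky step of a hot one, which is exactly how RUGGEDLANDSCAPE is solved.

### 1.1 Related Work

Wegener [2005] separated simulated annealing from the Metropolis algorithm using components whose weights call for different temperatures, and we borrow this idea. Blum, Dan and Seddighin [2020] built abstract search graphs that a single annealing run is likely to traverse within a given budget only if it uses a particular temperature. Chen *et al.* [2023] proved lower bounds for independent sets that hold even for adaptive temperature schedules, a viewpoint that we use for symmetric exchanges. These works concern one trajectory, with no selection among copies.

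For sampling, there are conditions for rapid mixing of tempering [Woodard *et al.*, 2009] and examples of slow mixing [Bhatnagar and Randall, 2004]. Lu and Vanden-Eijnden [2017] argued that two temperatures do not suffice to equilibrate quickly in high dimension. Slow mixing, however, does not imply that an optimum is hard to find from a random start.

The closest comparison of swapping and copying that we know is by Dong and Tong [2021]. They coupled gradient descent with Langevin dynamics and obtained the same upper bounds for both rules. We know of no earlier temperature hierarchy for the optimization time of parallel tempering, and of no earlier exponential advantage of swapping over copying.

For evolutionary algorithms, Storch [2004] showed that reducing the population size by one can destroy efficiency. Our union bound over lines of ancestors follows the family tree method of Witt [2006].

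## 2 Preliminaries

We minimize functions $f\colon\{0,1\}^n\to\mathbb R$. A QUBO is such a function given by a polynomial of degree at most two. Throughout, $n=bm$, where $b\ge2$ is a constant and $m$ is a sufficiently large multiple of 16. Hidden constants may depend on $b$.

**Definition 1.** *Let $k\ge2$ be a constant and $b=2k-1$. Split the positions into blocks $1,\dots,b$ of size $m$. Let $a_i(x)$ be the number of ones in block $i$, and $D_i(x)$ the total number of zeros in blocks $i+1,\dots,b$. Put*

$$
g_i=\begin{cases} m-a_i & \text{if } i \text{ is odd},\\ a_i\,(m/4-a_i+2mD_i) & \text{if } i\text{ is even},\end{cases}
\qquad F_i=\sum_{j=i}^{b} n^{5j}g_j ,
$$

*and define* $\mathrm{CASCADE}_{n,k}=F_1$.

This is a QUBO with integer coefficients of size $n^{O(k)}$. As in RUGGEDLANDSCAPE, no quadratic coefficient is positive.

An even block is pushed towards all zeros as long as any heavier block contains a zero. Once the heavier blocks are correct, its best setting is all ones, but this lies behind a barrier at $a_i=m/8$. To cross the barrier, the block must be randomized while the next heavier block stays frozen.

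Call $x$ *$i$-ready* if $D_i(x)=0$ and, in case $i$ is even, also $a_i(x)>m/4$.

**Lemma 1.** *Let $f=\mathrm{CASCADE}_{n,k}$.*

*(a) If $F_i(y)>F_i(x)$, then $F_j(y)\ge F_j(x)+n^{5i}/2$ for all $j\le i$. In particular, this holds for $f=F_1$.*

*(b) Flipping a bit of block $i$ changes $f$ by at most $n^{5i+3}$, and by at most $2n^{5i}$ if $i$ is odd.*

*(c) $F_i$ is minimal exactly when blocks $i,\dots,b$ contain only ones. Hence $1^n$ is the unique optimum.*

*(d) The $i$-ready states have smaller $F_i$ than all other states. Among them, $F_i$ is a strictly decreasing function of $a_i$.*

*Proof.* Each $g_j$ is an integer, depends only on blocks $j,\dots,b$, and satisfies $|g_j|\le m^2(1+2n)\le n^3/4$. So $F_i$ is a multiple of $n^{5i}$, while the terms with index below $i$ together vary by at most $n^{5i-2}$. This gives (a) and (b).

By (a), $F_i$ orders states first by $F_{i+1}$ (where $F_{b+1}=0$) and then by $g_i$. If $D_i=0$, then $g_i$ equals $m-a_i$ or $a_i(m/4-a_i)$. The latter is nonnegative for $a_i\le m/4$, and negative and strictly decreasing for $a_i>m/4$. Now (c) and (d) follow by downward induction on $i$. □

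Besides standard Chernoff bounds for binomial variables, we use two tools.

**Theorem 1** (Chernoff bound; see Doerr, 2020). *Let $X_1,\dots,X_N$ be binary random variables with $\Pr(X_i=1\mid X_1,\dots,X_{i-1})\le p$ for all $i$. If $\mu\ge pN$, then $\Pr(\sum_i X_i\ge2\mu)\le e^{-\mu/3}$.*

**Theorem 2** (Dubhashi and Ranjan, 1998). *Draw $N$ positions independently and uniformly from $\{1,\dots,n\}$. The probability that each of $z$ given positions is drawn at least once is at most $(1-(1-1/n)^N)^z$.*

## 3 Tempering Algorithms for Optimization

There are $\kappa$ replicas with temperatures $0<T_1\le\dots\le T_\kappa$ and independent uniform initial states $x_1,\dots,x_\kappa$. The migration probability is $q\in[0,1]$. All parameters may depend on $n$ and $f$. An iteration has two parts.

1. **Metropolis steps.** Each replica $r$ selects a uniform position and flips it to obtain $y$. It draws $U$ uniformly from $[0,1]$ and sets $x_r\leftarrow y$ if $U\le e^{-(f(y)-f(x_r))/T_r}$.
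2. **Attempt.** With probability $q$, a uniform pair $\{r,r+1\}$ is chosen. Let $\Delta=f(x_{r+1})-f(x_r)$.
   - In the *symmetric* variant, the two states are exchanged with probability $\min\{1,e^{-\Delta(1/T_r-1/T_{r+1})}\}$.
   - In the *asymmetric* variant, replica $r$ takes a copy of $x_{r+1}$ with probability $\min\{1,e^{-\Delta/T_r}\}$. Independently, replica $r+1$ takes a copy of the old $x_r$ with probability $\min\{1,e^{\Delta/T_{r+1}}\}$.

These are Algorithms 2 and 3 of Paixão *et al.* [2026], except that we also allow equal temperatures. For $\kappa=1$ there are no attempts, and we obtain the Metropolis algorithm. A run of $t$ iterations makes $\kappa(t+1)$ evaluations.

## 4 Runtime Analysis

We first prove the general lower bound for locks. We then apply it to CASCADE, give the matching upper bound, and finally compare the two variants.

### 4.1 Locks

Let $A$ and $G$ be sets of $m$ positions each, and let $H\supseteq G$ be disjoint from $A$. Write $a(x)$ for the number of ones in $A$ and $D(x)$ for the number of zeros in $H$. A state is *near* if $D(x)\le m/8$. A near state is *open* if $D(x)=0$ and $a(x)\ge m/8$, and *closed* otherwise.

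**Definition 2.** *For $0<w\le W$, the triple $(A,G,H)$ is a $(w,W)$-lock of $f$ if there is a function $F\colon\{0,1\}^n\to\mathbb R$ with the following properties.*

- *(L1) For all $x,y$: if $F(y)>F(x)$, then $f(y)\ge f(x)+w$.*
- *(L2) If closed states $x,y$ agree on $H$ and $a(y)>a(x)$, then $F(y)>F(x)$.*
- *(L3) Flipping a bit of $G$ in a closed state increases $f$ by at most $W$.*

*For a $(0,W)$-lock we require only (L3). Replica $r$ is* cold *if $T_r\le w/n$,* hot *if $T_r\ge W$, and* tuned *otherwise.*

Note that there are no cold replicas if $w=0$.

**Theorem 3.** *There is a constant $c>0$, depending only on $b$, such that the following holds for every function with a lock, both variants, all $\kappa\le2^{cn}$, all temperatures and all $q$. With probability $1-2^{-\Omega(n)}$, no open state appears in the first $2^{cn}$ iterations unless a tuned replica has held a near state before.*

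Let $N=\lfloor2^{cn}\rfloor$. Let $\mathcal E$ be the event that

- every initial state has $D>m/4$, and
- in the first $N$ iterations, no cold replica increases the $F$-value of its state by a Metropolis step or by taking a copy.

By a Chernoff bound and (L1), $\mathcal E$ fails with probability at most $\kappa e^{-m/8}+2\kappa Ne^{-n}$. This is $2^{-\Omega(n)}$ for small $c$.

The symmetric case is a negative drift argument in the style of Hajek [1982].

*Proof of Theorem 3 for symmetric exchanges.* Follow one of the $\kappa$ states through all exchanges. It makes one Metropolis step per iteration, at a temperature determined by the past. Let $X=a-16D$ for this state. On $\mathcal E$ we start with $X<0$, whereas open states have $X\ge m/8$.

Suppose $m/16\le X<m/10$. Then $D\le m/16$, and the state and all its neighbors are closed. By (L1) and (L2), a cold replica always accepts a decrease of $a$, and accepts an increase with probability at most $e^{-n}$. The expected change of $X$ is then at most

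$$e^{-n}-\frac an+\frac{16D}n=e^{-n}-\frac Xn\le-\frac1{32b}.$$

By (L3), a hot replica accepts each flip in $G$ with probability at least $1/e$. The expected change is then at most

$$\frac mn+\frac{16D}n-\frac{16(m-D)}{en}\le\Big(2-\frac{15}e\Big)\frac mn\le-\frac1{32b}.$$

Since $X$ changes by at most 16 per step, there is a constant $\lambda>0$ such that $e^{\lambda X}$ is a supermartingale while $X$ stays in this interval and no tuned replica holds the state. After an entry from below, the probability of reaching $m/10$ under these conditions is therefore at most $e^{-\lambda(m/10-m/16-16)}$. A union bound over at most $\kappa N$ entries proves the claim for small $c$. □

This argument fails for asymmetric migration, because the survival of a state depends on the steps it has made. We instead bound all possible lines of ancestors.

A state held after the Metropolis steps of iteration $t$ has a *lineage* $y_0,\dots,y_t$. Here $y_0$ is an initial state, and $y_u$ results from $y_{u-1}$ by the Metropolis step of a replica $r_u$ in iteration $u$. We can have $r_{u+1}\ne r_u$ only if iteration $u$ has an attempt on $\{r_u,r_{u+1}\}$.

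**Lemma 2.** *In the asymmetric variant, assume $\mathcal E$. If $u<v\le N$ and both $r_u$ and $r_v$ are cold, then $F(y_v)\le F(y_u)$.*

*Proof.* By induction, we may assume that none of $r_{u+1},\dots,r_{v-1}$ is cold. If $v=u+1$, then $y_v$ results from $y_u$ by a step of a cold replica, and the claim follows from $\mathcal E$.

Otherwise the lineage leaves the cold replicas and returns. These form an initial segment of $1,\dots,\kappa$, and the lineage only moves between neighbors. So $r_u$ and $r_v$ are both the cold replica of largest index. On $\mathcal E$, the $F$-value of this replica never increases. □

For a constant $\varepsilon\in(0,1/16]$, put $\delta=\lfloor\varepsilon m\rfloor$ and

$$Y=\{x: D(x)\le\delta,\ a(x)\ge m/16\}.$$

A segment $y_s,\dots,y_t$ of a lineage is *$\varepsilon$-critical* if

- all its states lie in $Y$, and $y_t$ is the only open one;
- none of $r_{s+1},\dots,r_t$ is tuned; and
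- $D(y_s)=\delta$ or $a(y_s)=m/16$.

Each step flips at most one bit, so such a segment has $t-s\ge\delta$.

**Lemma 3.** *For every constant $h\ge1$ there are constants $\varepsilon\in(0,1/16]$ and $\gamma>0$, depending only on $b$ and $h$, with the following property in the asymmetric variant. Condition on the times and pairs of all attempts. Fix $s<t\le N$ and sets $S_{s+1},\dots,S_t$ of at most $h$ replicas each. The probability that $\mathcal E$ holds and some $\varepsilon$-critical segment $y_s,\dots,y_t$ has $r_u\in S_u$ for all $s<u\le t$ is at most $e^{-\gamma(t-s)}$.*

*Proof.* Let $p=(16b)^{-h}$. Choose an integer $L\ge1$ with $(1-p^3)^L\le1/(200L)$, and set $\varepsilon=1/(1200hL^2)$. We may assume $\tau:=t-s\ge\delta$.

We show that $a$ typically falls at a constant rate along such a segment. The segment is then too short to remove all zeros from $H$.

*Step 1: typical random choices.* Call a replica *relevant* in iteration $u$ if it belongs to $S_u$ and its state at the start of the iteration lies in $Y$. Call the iteration

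- a *melt* if every relevant replica selects a one in $G$ and draws $U\le1/e$;
- a *drop* if every relevant replica selects a one in $A$;
- a *repair* if some relevant replica selects a zero in $H$.

States in $Y$ have at least $7m/8$ ones in $G$ and at least $m/16$ ones in $A$. So, given any history, a melt and a drop each have probability at least $p$. A repair has probability at most $h\varepsilon$.

Cut iterations $s+1,\dots,t$ into $M=\lfloor\tau/(3L)\rfloor$ *epochs*, each made of $L$ consecutive triples of iterations, and a remainder of fewer than $3L$ iterations. Note that $\tau\le6LM$. An epoch is *blank* if none of its triples is a melt, a drop and a melt, in this order. Given any history before the epoch, this has probability at most $(1-p^3)^L\le1/(200L)$.

Apply Theorem 1 twice with $\mu=M/(200L)$. With probability $1-e^{-\Omega(\tau)}$, there are at most $M/(100L)$ blank epochs and at most $M/(100L)$ repairs.

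*Step 2: the value of $a$ falls.* Assume these two bounds and $\mathcal E$, and consider a segment as in the statement. Along it, $D$ can decrease only in repairs. Since $D(y_t)=0$, it increases no more often than it decreases. So at most $2M/(100L)$ steps of the segment change a bit of $H$.

Call an epoch *good* if it is not blank and the segment changes no bit of $H$ during it. The number $B$ of other epochs is at most $3M/(100L)$.

In each good epoch, fix a triple $u-1,u,u+1$ that is a melt, a drop and a melt. The replicas performing the steps of the segment are relevant and not tuned. In a melt, a hot replica would accept its flip in $G$ by (L3). Hence $r_{u-1}$ and $r_{u+1}$ are cold, and they reject their flips. If $w=0$, this is already a contradiction, since good epochs exist and cold replicas do not. So let $w>0$. By (L2) and (L1), the flip in step $u$ lowers $f$ and is accepted. Thus

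$$a(y_{u+1})=a(y_{u-1})-1. \tag{1}$$

Consider two consecutive epochs that are both good, with fixed triples centered at $u<v$. The states $y_{u+1}$ and $y_{v-1}$ are closed and agree on $H$. Lemma 2 gives $F(y_{v-1})\le F(y_{u+1})$, so $a(y_{v-1})\le a(y_{u+1})$ by (L2). Applying (1) at $v$ yields

$$a(y_{v+1})\le a(y_{u+1})-1. \tag{2}$$

Mark the last iteration of the fixed triple in each good epoch, and an arbitrary iteration in each other epoch. Of the $M-1$ pairs of consecutive marks, all but at most $2B$ satisfy (2). Across each remaining pair, $a$ rises by at most $6L$. Before the first mark and after the last, it rises by at most $9L$ in total. Since $M=\Omega(n)$,

$$a(y_t)-a(y_s)\le-(M-1-2B)+12LB+9L\le-M+0.42M+10L\le-M/2 .$$

It follows that $a(y_s)>a(y_t)\ge m/8$, and so criticality forces $D(y_s)=\delta$. It also follows that $M\le2m$, and so $\tau\le6Ln$. For $\tau>6Ln$ this is a contradiction, and the lemma follows from Step 1.

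*Step 3: short segments.* Let $\tau\le6Ln$. By Step 2, it remains to consider segments with $D(y_s)=\delta$. The state $y_s$ is held by a replica of $S_{s+1}$ at the start of iteration $s+1$, so at that time there are at most $h$ candidates for it. Each of its $\delta$ zeros in $H$ must be selected by a replica of $S_u$ in some iteration $u\in\{s+1,\dots,t\}$. There are at most $6hLn$ such selections, and they are independent of the candidates. By Theorem 2, the probability is at most

$$h\big(1-(1-1/n)^{6hLn}\big)^{\delta}\le h\big(1-4^{-6hL}\big)^\delta=e^{-\Omega(n)}=e^{-\Omega(\tau)}.$$

Adding the failure probability of Step 1 completes the proof. □

*Proof of Theorem 3 for asymmetric migration.* Suppose that $\mathcal E$ holds, the first open state appears in iteration $t\le N$, and no tuned replica has held a near state before. Copying creates no new states, so the open state arises in a Metropolis step.

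For a given $\varepsilon$, take the longest final segment $y_s,\dots,y_t$ of its lineage that lies in $Y$. Since $y_0\notin Y$, the segment is entered from outside $Y$ by one flip, so $D(y_s)=\delta$ or $a(y_s)=m/16$. All states of $Y$ are near, so the segment is $\varepsilon$-critical. It therefore suffices to rule out $\varepsilon$-critical segments for one choice of $\varepsilon$.

Let $\gamma_1$ be the constant of Lemma 3 for $h=1$, and let $K=\lceil1+4/\gamma_1\rceil$.

If $\kappa\le K$, apply Lemma 3 with $h=K$ and with every $S_u$ equal to the set of all replicas. A union bound over $s$ and $t$ gives probability at most $N^2e^{-\gamma\delta}$.

If $\kappa>K$, apply Lemma 3 with $h=1$ to every sequence $r_{s+1},\dots,r_t$ compatible with the attempts. A partial sequence has two continuations if its current replica takes part in an attempt, and one otherwise. The former has probability at most $2/(\kappa-1)$, independently of earlier attempts. The expected number of compatible sequences is thus at most

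$$\kappa\Big(1+\frac2{\kappa-1}\Big)^{t-s}\le\kappa e^{\gamma_1(t-s)/2}.$$

Averaging over the attempts and summing over all $s,t$ with $t-s\ge\delta$ gives probability at most $\kappa N^2e^{-\gamma_1\delta/2}$.

In both cases $\delta=\Omega(n)$, so the bound is $2^{-\Omega(n)}$ for small $c$. □

### 4.2 Fewer Than $k$ Temperatures

Define $k$ pairwise disjoint intervals by

$$I_1=(0,\,2n^5),\qquad I_j=\big(n^{10j-11}/2,\ 2n^{10j-5}\big)\quad\text{for }2\le j\le k.$$

**Theorem 4.** *Consider either variant on $\mathrm{CASCADE}_{n,k}$, with any $\kappa$ and any $q$. If some $I_j$ contains none of the temperatures, then finding the optimum takes $2^{\Omega(n)}$ evaluations with probability $1-2^{-\Omega(n)}$.*

*Proof.* For each $j$ we give a lock for which $1^n$ is open and the tuned temperatures are exactly those in $I_j$.

For $j=1$, let $G=H$ be block 1 and let $A$ be block 2. By Lemma 1(b), this is a $(0,2n^5)$-lock.

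For $j\ge2$, put $i=2j-2$. Let $A$ be block $i$, let $G$ be block $i+1$, and let $H$ be the union of blocks $i+1,\dots,b$. Take $F=F_i$. Lemma 1 gives (L1) with $w=n^{5i}/2$ and (L3) with $W=2n^{5i+5}$.

For (L2), fix the bits of $H$. Then $F_{i+1}$ is fixed, and raising $a$ to $a+1$ changes $g_i$ by

$$m/4-2a-1+2mD .$$

This is positive if $D\ge1$, and also if $D=0$ and $a<m/8$. Hence (L2) holds.

By assumption, one of these locks has no tuned replica. For $\kappa\le2^{cn}$, the claim follows from Theorem 3. For larger $\kappa$, the initialization alone makes more than $2^{cn}$ evaluations. □

### 4.3 Parallel Tempering with $k$ Temperatures

One replica per interval is enough. Replica $j$ keeps blocks $2j-1,\dots,b$ frozen, carries block $2j-2$ over its barrier, and hands the result to the colder replicas.

**Theorem 5.** *Consider either variant with $\kappa=k$, temperatures $T_j=n^{10j-6}$ and $q=1/n$. It optimizes $\mathrm{CASCADE}_{n,k}$ in $O(n\log n)$ iterations with probability $1-O(1/n)$.*

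*Proof.* Consider a Metropolis step of replica $r$, a copy into replica $r$, or an exchange between $r$ and $r+1$. Call this move *harmful* if it increases $F_i(x_r)$ for some $i\ge2r-1$. By Lemma 1(a), a harmful move raises $f(x_r)$ by at least $nT_r/2$. As $1/T_r-1/T_{r+1}\ge1/(2T_r)$, it is accepted with probability at most $e^{-n/4}$.

We analyze the process that rejects all harmful moves. It agrees with the algorithm for $n^2$ iterations with probability $1-e^{-\Omega(n)}$, and it has the following property.

(∗) If $i\ge2j-1$, then each move either permutes the values $F_i(x_1),\dots,F_i(x_j)$ or increases none of them.

*Claim 1. Let $i\ge2j-1$, and let $x_1,\dots,x_j$ be $i$-ready. With probability at least $1-1/n$, after $\lceil2n\ln n\rceil$ iterations these replicas permanently have only ones in blocks $i,\dots,b$.*

By (∗) and Lemma 1(d), these replicas remain $i$-ready, and their total number of zeros in block $i$ never increases. Each such zero is selected with probability $1/n$ per iteration. It is then removed, because the flip lowers $F_i$ and hence $f$. After $t$ iterations, the expected number of zeros is at most $jm(1-1/n)^t\le ne^{-t/n}$. Markov's inequality proves the claim.

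*Claim 2. Let $j\ge2$ and $i=2j-2$, and let $x_1,\dots,x_j$ have only ones in blocks $i+1,\dots,b$. With probability $1-O(1/n)$, after $O(n\log n)$ iterations $x_1,\dots,x_{j-1}$ are all $i$-ready.*

The hypothesis persists by (∗) and Lemma 1(c). Let $\Psi\le k^2$ be the sum of $j-r$ over all $r<j$ for which $x_r$ is not $i$-ready. Since harmful moves are rejected, a replica $r<j$ can cease to be $i$-ready only through an exchange with replica $r-1$. Such an exchange lowers $\Psi$ by one. So $\Psi$ never increases.

Consider a phase of $2n$ iterations. With probability $(1-1/n)^n(1-(1-1/n)^n)\ge1/5$, it has no attempt in its first half and at least one in its second half. Condition on the time of the first such attempt. Before it, replica $j$ makes at least $n$ undisturbed Metropolis steps.

By Lemma 1(b), replica $j$ accepts each flip in block $i$ with probability at least $e^{-1/n}\ge0.9$. So the expected change of $a_i(x_j)$ per step is at least $(0.9m-2a_i(x_j))/n$. At the time of the attempt,

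$$\mathrm E[a_i(x_j)]\ge0.45m\big(1-(1-2/n)^n\big)\ge3m/8 .$$

Since $a_i\le m$, we have $a_i(x_j)>m/4$ with probability at least $1/6$. In that case $x_j$ is $i$-ready.

If moreover $\Psi>0$, there is an $r<j$ such that $x_{r+1}$ is $i$-ready and $x_r$ is not. The attempt chooses this pair with probability at least $1/k$. By Lemma 1(d) and (a), $f(x_{r+1})<f(x_r)$. So both variants move the ready state to replica $r$, and $\Psi$ decreases.

Each phase therefore lowers a positive $\Psi$ with probability at least $1/(30k)$. After $k^2\lceil30k\ln n\rceil$ phases, $\Psi=0$ with probability at least $1-k^2/n$. This proves the claim.

Initially every state is $b$-ready, so we can apply Claim 1 to block $b$ and all $k$ replicas. Then, for $j=k,\dots,2$, we apply Claim 2, followed by Claim 1 for replicas $1,\dots,j-1$, first with block $2j-2$ and then with block $2j-3$. After these $O(k)$ stages, $x_1=1^n$. □

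The intervals $I_j$ are disjoint, so Theorems 4 and 5 give the hierarchy.

**Corollary 1.** *Let $k\ge2$ be a constant, and consider either variant on $\mathrm{CASCADE}_{n,k}$. With $k$ replicas, suitable temperatures and $q=1/n$, it needs $O(n\log n)$ evaluations with probability $1-O(1/n)$. With at most $k-1$ distinct temperatures, any number of replicas and any $q$, it needs $2^{\Omega(n)}$ evaluations with probability $1-2^{-\Omega(n)}$.*

Neither order can be improved by choosing another function with a unique optimum. For constant $\kappa$, all initial states have at least $n/3$ wrong bits with high probability, so Theorem 2 shows that $\Omega(n\log n)$ iterations are needed. On the other side, as the temperature grows, a single Metropolis process approaches the simple random walk on the hypercube, which hits any target in expected time $O(2^n)$.

### 4.4 Asymmetric Migration versus Symmetric Exchange

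In an exchange, a replica can pass a deceptively good state to a colder neighbor and receive a much worse one. Under asymmetric migration it rejects the worse state and keeps its own. We use this to disable every replica that could open a lock.

Let $b=2$, let $A$ be the first half of the positions, and let $G=H$ be the second half. We use $a$, $D$ and open states as in Section 4.1.

**Definition 3.** *For a constant integer $\ell\ge4$, let*

$$
\mathrm{PITFALL}_{n,\ell}(x)=\begin{cases}
-2n^4 & \text{if } x \text{ is open},\\
na+n^3D & \text{if } D\le m/4 \text{ and } x\text{ is not open}\quad(\text{inner states}),\\
-n^4 & \text{if } D>m/3 \text{ and } a\equiv0 \pmod \ell\quad(\text{pits}),\\
n^4+D+\mathbf 1[a\equiv\pm1 \pmod \ell] & \text{otherwise}\quad(\text{outer states}).
\end{cases}
$$

The optima are the open states. Inner states have values in $[0,n^4/4]$, and no inner state is adjacent to a pit.

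**Theorem 6.** *Let $q_0<1$ be a constant. Consider the asymmetric variant on $\mathrm{PITFALL}_{n,\ell}$ with any $\kappa$, any temperatures and any $q\le q_0$. Finding an optimum takes $2^{\Omega(n)}$ evaluations with probability $1-2^{-\Omega(n)}$. The hidden constants depend on $\ell$ and $q_0$.*

*Proof.* Let $F=\min\{f,n^4\}$, whose values are multiples of $n$. If $F(y)>F(x)$, then $f(x)=F(x)$ and $f(y)\ge F(y)\ge f(x)+n$. So (L1) holds with $w=n$. Closed states are inner, and their neighbors are inner or open. This gives (L2), and (L3) with $W=n^3$. A replica is thus tuned exactly when $1<T_r<n^3$.

As before, we may assume $\kappa\le2^{c'n}$ for a sufficiently small constant $c'\in(0,c]$, and we consider $2^{c'n}$ iterations. With probability $1-2^{-\Omega(n)}$, all initial states have $D\ge0.45m$ and $a\le0.55m$. During the first $m/16$ iterations, all states and proposals then have $D>m/3$ and $a\le2m/3$. In particular, none of them is near.

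Fix a tuned replica, and consider one of these iterations in which it does not hold a pit. It selects a zero in $A$ with probability at least $1/6$. The flip raises $f$ by at most 1, so it is accepted with probability at least $1/e$. With probability at least $1-q_0$, no attempt follows.

Fewer than $\ell$ consecutive iterations of this kind lead to a pit. So in every group of $\ell$ iterations, given any history, the replica holds a pit at some point with probability at least $((1-q_0)/(6e))^\ell$. It therefore holds a pit at some point in the first $m/16$ iterations with probability $1-e^{-\Omega(n)}$.

From a pit, the replica accepts an inner or outer state with probability at most $e^{-n^4/n^3}=e^{-n}$, whether that state is proposed by a flip or offered as a copy. Take a union bound over replicas and iterations. With probability $1-2^{-\Omega(n)}$, no tuned replica holds a near state before the first open state appears. Theorem 3 completes the proof. □

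**Theorem 7.** *Consider the symmetric variant with $\kappa=2$, $T_1=1/n$, $T_2=n^2$ and $q=1/(n\sqrt{\ln n})$. It optimizes $\mathrm{PITFALL}_{n,\ell}$ in $O(n\log n)$ iterations with probability at least $1-3/\ell-o(1)$.*

*Proof.* Since $f$ is integer-valued, with probability $1-e^{-\Omega(n)}$ none of the following moves is accepted in the first $n^2$ iterations:

- a Metropolis step or exchange that increases $f(x_1)$;
- a Metropolis step that increases $f(x_2)$ by at least $n^3$.

As in Theorem 5, we analyze the process that rejects these moves, and we stop when it finds an optimum.

With probability $1-o(1)$, the first attempt occurs after iteration $4n$ and before iteration $n\ln n$. Condition on its time. Until then, the two replicas run independently. Replica 2 is tuned, so by the argument of Theorem 6 it reaches a pit with probability $1-o(1)$. It then holds a pit until the attempt.

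The initial value of $a(x_1)$ is asymptotically uniform modulo $\ell$. So with probability $1-3/\ell-o(1)$, replica 1 starts in an outer state with $a\not\equiv0,\pm1\pmod\ell$. While its state is outer, it rejects all moves to $a\equiv\pm1$, and so it never meets a pit. It also rejects all increases of $D$, and it lowers $D$ with probability at least $1/8$ per step. At most $3n/8$ such decreases are needed to reach $D\le m/4$. By a Chernoff bound, they occur within $4n$ steps with probability $1-o(1)$. Replica 1 then holds an inner state until the attempt.

At the first attempt $f(x_2)<f(x_1)$, so the states are exchanged. From then on, replica 1 holds a pit and all further exchanges are rejected.

Replica 2 now holds an inner state. It rejects every increase of $D$ and accepts every decrease, so it reaches $D=0$ within $\lceil2n\ln n\rceil$ steps with probability $1-O(1/n)$. After that, while $a<m/8$, each step raises $a$ with probability at least $\frac7{16}e^{-1/n}\ge\frac25$ and lowers it with probability at most $\frac1{16}$. By Chernoff bounds, an open state is reached within $n$ further steps with probability $1-o(1)$. □

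## 5 Conclusions

The advantage of two temperatures over one is the first level of a strict hierarchy. For every constant $k\ge2$, the $k$-th temperature can reduce the optimization time of a QUBO from exponential to $O(n\log n)$, under either rule for moving states. More replicas at the other temperatures cannot replace it. We have also shown that replacing exchanges by asymmetric migration can cause an exponential slowdown that no choice of temperatures or number of replicas repairs.

Three questions remain open. PITFALL is not quadratic, and we do not know whether a QUBO separates the two variants in the same way. Our constants deteriorate quickly with $k$, so a hierarchy up to $k=n^{\Omega(1)}$ would need a sharper form of Lemma 3. Finally, our count of lineages relies on there being at most one attempt per iteration, and it does not cover many replicas that all migrate at once.
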